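# DENOISING IN GAUSSIAN NOISE: POSTERIOR EXPECTATION EQUALS MAP FOR ALL DATA ONLY IF THE REGULARIZER IS QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian denoising model yields two classical estimates, the Maximum A Posteriori (MAP) and the posterior expectation. They coincide for Gaussian priors. We prove the converse: in any finite dimension, and for Gaussian noise of one fixed variance, if the two estimates agree for almost every noisy image, then the regularizer (the negative log-prior) is quadratic. We assume no convexity or smoothness, only that the posterior is always proper. More generally, a regular natural exponential family of densities on $\mathbb R^n$ whose means are modes is Gaussian. The proof combines Monge–Ampère theory with two martingales built from posterior samples. We deduce that for a non-Gaussian prior probability, no single regularizer produces the posterior expectation at two different noise levels, and we find all pairs of linear Gaussian observation models with this property. We also prove a stability theorem for convex regularizers in fixed dimension, and show that agreement on a bounded set of data does not force a Gaussian prior.

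## 1. INTRODUCTION

Louchet and Moisan [17] showed that the staircasing effect of Total Variation (TV) denoising disappears when the MAP is replaced by the posterior expectation, or Least Square Error (LSE) estimate. The artifact is thus caused by the choice of the estimate. Their remedy is expensive, since it replaces a minimization by an integration over all images. It is natural to ask whether a better prior would make it unnecessary: is there a non-Gaussian model whose MAP is already its posterior expectation? Such a model would give a nonlinear denoiser that is optimal in mean square and computed by minimizing its own energy.

The agreement of the two estimates for Gaussian priors is a standard starting point for their comparison [4, 22]. The converse statements known to us assume that some estimate is *linear* in the data, for instance the mean [10] or the median [2, 14]. The two estimates can be matched asymptotically if they use different priors [21]. It is also known that the LSE denoiser is always the MAP for another, implicit, regularizer [9, 11, 18]. This regularizer depends on the noise level, and Liu [16] asks whether one regularizer can serve at two levels. According to the account in [15], the prior is known to be Gaussian when the set of noise levels has an accumulation point, and two levels are known to be impossible for compactly supported priors other than point masses.

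In this paper, we answer both questions in every finite dimension. In Section 2, we state the main theorem and reduce it to a characterization of the Gaussian law among exponential families. Section 3 proves this characterization as a Liouville theorem for a nonlocal equation of Monge–Ampère type. In Section 4, we settle the question of two noise levels for arbitrary prior probabilities, and then study approximate and partial agreement.

## 2. BAYESIAN FORMULATION

An image with $n$ pixels is a vector $u\in\mathbb R^n$. We observe $v=Au+\sigma N$, where $A$ is a matrix, $\sigma>0$, and $N$ is a standard Gaussian vector. Denoising is the case $A=I$. A regularizer is a Borel function $J:\mathbb R^n\to(-\infty,+\infty]$, and the associated posterior density is
$$p(u|v)\propto\exp\Big(-\frac{\|Au-v\|^2}{2\sigma^2}-J(u)\Big).\tag{1}$$
We always assume that the right-hand side has a finite positive integral for every $v$. The prior $e^{-J}$ may be improper, as it is for $J=\lambda TV/(2\sigma^2)$. We write $\hat u_{LSE}(v)$ for the mean of (1), and call any maximizer of (1) a MAP estimate.

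**Theorem 1** *Let $A$ be injective and $\sigma>0$ be fixed. If $\hat u_{LSE}(v)$ is a MAP estimate for almost every $v$, then $J$ is almost everywhere equal to a polynomial of degree at most two. In particular, if the prior is proper, it is Gaussian.*

To reformulate this, consider a Borel function $V:\mathbb R^n\to(-\infty,+\infty]$ that is finite on a set of positive measure, and let
$$\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-V(x)}dx,\qquad p_\theta(x)=e^{\langle\theta,x\rangle-V(x)-\Lambda(\theta)}.$$
The natural exponential family $(p_\theta)$ is called *regular* if $\Theta=\{\Lambda<\infty\}$ is nonempty and open.

**Theorem 2** *Let $(p_\theta)$ be regular. If the mean of $p_\theta$ maximizes $p_\theta$ for almost every $\theta\in\Theta$, then $V$ is almost everywhere equal to a quadratic polynomial with positive definite Hessian.*

Theorem 1 follows by taking $V(u)=J(u)+\|Au\|^2/(2\sigma^2)$ and $\theta=A^Tv/\sigma^2$. Indeed $A^T$ is onto, so $\Theta=\mathbb R^n$, and "almost every $v$" gives "almost every $\theta$".

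We shall use the following classical facts on regular families [1, Chapters 8 and 9]. The function $\Lambda$ is analytic on $\Theta$, and $p_\theta$ has mean $\nabla\Lambda(\theta)$ and covariance $\nabla^2\Lambda(\theta)\succ0$. The map $\nabla\Lambda$ is a diffeomorphism from $\Theta$ onto $K$, the interior of the convex hull of the support of $e^{-V}dx$. Its inverse is $\nabla\Lambda^*$, where $^*$ denotes the Legendre transform. Moreover,
$$\Lambda^*=+\infty\quad\text{outside }K.\tag{2}$$
To see this, let $x\notin K$ and choose $e$ with $\langle e,z-x\rangle<0$ for all $z\in K$. For $\theta\in\Theta$, dominated convergence gives $\Lambda(\theta+te)-\langle\theta+te,x\rangle\to-\infty$ as $t\to+\infty$.

The mean $\nabla\Lambda(\theta)$ minimizes $\Lambda^*-\langle\theta,\cdot\rangle$. Hence $\hat u_{LSE}$ is the MAP estimate for the regularizer
$$R(u)=\Lambda^*(u)-\frac{\|Au\|^2}{2\sigma^2},\tag{3}$$
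which is the implicit regularizer of [9, 11, 18].

Injectivity is needed in Theorem 1. Take any finite continuous regularizer $J_0$ for denoising, with implicit regularizer $R$. Add one unobserved variable $w\in\mathbb R$ and set
$$J(u,w)=R(u)+\pi e^{2(J_0(u)-R(u))}w^2.$$
The marginal prior of $u$ is $e^{-J_0}$, and both estimates of $(u,w)$ equal $(\hat u_{LSE}(v),0)$.

## 3. A LIOUVILLE THEOREM FOR THE POSTERIOR

### 3.1 Principle

This section proves Theorem 2. We first turn its hypothesis into an equation.

**Lemma 1** *Let $\Lambda$ be smooth and convex on an open convex set $\Theta$, and let $F:\mathbb R^n\to(-\infty,+\infty]$ be not identically $+\infty$. Suppose that $x=\nabla\Lambda(\theta)$ minimizes $F-\langle\theta,\cdot\rangle$ for almost every $\theta\in\Theta$. Then $F^*=\Lambda-c$ on $\Theta$ for some constant $c$, and $F(x)=\Lambda^*(x)+c$ at each of these minimizers.*

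Proof — For such $\theta$, the value $F^*(\theta)=\langle\theta,x\rangle-F(x)$ is finite, and $x$ is a subgradient of $F^*$ at $\theta$. The convex function $F^*$ is finite on a dense subset of $\Theta$, so it is finite and locally Lipschitz on $\Theta$. Its gradient equals $\nabla\Lambda$ almost everywhere, which gives the first claim. The second follows from $\Lambda^*(x)=\langle\theta,x\rangle-\Lambda(\theta)$. □

Apply Lemma 1 to $F=V$. Since $\nabla\Lambda$ is a diffeomorphism, $V=\Lambda^*+c$ almost everywhere on $K$. By (2), the same holds almost everywhere outside $K$. We may therefore assume that $V=\Lambda^*+c$ everywhere. Then $V$ is convex and lower semicontinuous, and it is smooth on its domain $K$, with Hessian $H\succ0$.

For $y\in K$, define the Bregman divergence
$$D(x,y)=V(x)-V(y)-\langle\nabla V(y),x-y\rangle.$$
With $Z=e^c$, the member of the family with parameter $\nabla V(y)$ is
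$$P_y(dx)=Z^{-1}e^{-D(x,y)}dx.$$
It has mean $y$ and covariance $H(y)^{-1}$. The essential point is that the normalizing constant does not depend on $y$:
$$\int e^{-D(x,y)}dx=Z\qquad\text{for all }y\in K.\tag{4}$$

For a log-concave probability density $p$ on $\mathbb R^n$, the quantity $(\sup p)^2\det\mathrm{Cov}(p)$ lies between two positive constants depending only on $n$ [19, Theorem 5.14]. Since the density of $P_y$ has maximum $1/Z$, we obtain
$$C^{-1}\le\det H\le C\quad\text{on }K.\tag{5}$$
In this section, $C$ denotes a constant that depends only on $n$ and $Z$ and may change from line to line.

At large scales, Laplace's method turns (4) into the equation $\det\nabla^2V=\text{const}$, whose entire convex solutions are quadratic. We then carry this information back to scale one along the Markov chain with kernel $P_y$. Starting from large scales is the strategy used in [6] for the local Monge–Ampère equation.

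### 3.2 Behavior at large scales

The next lemma belongs to Caffarelli's theory of sections (see [12, Chapter 3]). We prove it in the form that we need.

**Lemma 2** *We have $K=\mathbb R^n$, and there are constants $C,q,L\ge1$ with the following properties.*

*(i) For all $y$ and $h>0$, there is a matrix $T$ with $\det T=h^{n/2}$ such that $W(x)=D(y+Tx,y)/h$ satisfies*
$$W(x)\ge\|x\|/C-1,\qquad W(x)+\|\nabla W(x)\|\le C(1+\|x\|)^q.\tag{6}$$

*(ii) For all $x,y,z$, we have $D(x,z)\le L\max\{D(x,y),D(y,z)\}$.*

Proof — Let $y\in K$. The open convex set $\{D(\cdot,y)<h\}$ has finite volume by (4), so it is bounded. Its closure lies in $K$ by lower semicontinuity. By John's lemma, we can choose $T$ with $\det T=h^{n/2}$ so that $S=\{W<1\}$ lies between concentric balls of radii $r$ and $nr$. The function $\det\nabla^2W$ satisfies the bounds (5).

Aleksandrov's estimate [12, Theorem 1.4.2] gives, for $x\in S$,
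$$(1-W(x))^n\le C(\operatorname{diam}S)^{n-1}\operatorname{dist}(x,\partial S)\int_S\det\nabla^2W\le Cr^{2n-1}\operatorname{dist}(x,\partial S).\tag{7}$$
Taking $x=0$ yields $r\ge1/C$. On the concentric ball of radius $r/2$, the map $\nabla W$ is injective and bounded by $2/r$. Comparing volumes yields $r^n\le Cr^{-n}$, so $r\le C$.

Thus $S$ has diameter at most $C$, and by (7) each point with $W<1/2$ is at distance at least $1/C$ from $\partial S$. It follows that
$$B(0,1/C)\subset S\subset B(0,C),\qquad(1+\kappa)\{W<1/2\}\subset\{W<1\},$$
where $\kappa>0$ is independent of $y$ and $h$. The last inclusion does not depend on $T$ and holds for every $h$, so it can be iterated. We get $W<2^j$ on $B(0,(1+\kappa)^j/C)$ for all $j\geq0$. Hence $K=\mathbb R^n$ and $W$ has polynomial growth. The other bounds in (6) follow by convexity. We have also shown that $\{D(\cdot,y)<h\}$ has volume at most $Ch^{n/2}$.

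For (ii), take $h>\max\{D(x,y),D(y,z)\}$ and apply (i) at $z$. Write $x=z+Tx'$ and $y=z+Ty'$, so that $\|y'\|\le C$. In these coordinates, $\{D(\cdot,y)<h\}$ is a convex set of volume at most $C$. It contains $x'$ and, by (6), a ball of radius $1/C$ centered at $y'$. Therefore $\|x'\|\le C$, and $D(x,z)=hW(x')\le Ch$. □

Fix $y\in\mathbb R^n$, and let $T_k$ and $W_k$ be given by Lemma 2 for $h=k=1,2,\dots$

**Lemma 3** *Along a subsequence, $\nabla W_k(x)\to Qx$ locally uniformly, for some matrix $Q\succ0$.*

Proof — By (6), a subsequence of $W_k$ converges locally uniformly to a convex function $U\ge0$ with $U(0)=0$. If $D_k$ is the Bregman divergence of $W_k$, then (4) becomes
$$k^{n/2}\int e^{-kD_k(z+w,z)}dw=Z\qquad\text{for all }z.\tag{8}$$
We claim that $U$ is a viscosity solution of $\det\nabla^2U=d$, where $d=(2\pi)^n/Z^2$. Let $\varphi$ be a convex $C^2$ test function.

Suppose that $U-\varphi$ has a local maximum at $x_0$. Let $\delta>0$, and let $P$ be the quadratic polynomial with the same value and gradient as $\varphi$ at $x_0$ and with Hessian $M=\nabla^2\varphi(x_0)+\delta I$. Then $U-P$ has a strict local maximum at $x_0$. Hence there are $\rho>0$ and points $z_k\to x_0$ such that $z_k$ maximizes $W_k-P$ on the closed ball of radius $\rho$ around $z_k$. This means that
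$$D_k(z_k+w,z_k)\le\tfrac12\langle Mw,w\rangle\qquad\text{for }\|w\|\le\rho.$$
Letting $k\to\infty$ in (8) gives $Z\ge(2\pi)^{n/2}(\det M)^{-1/2}$. Letting $\delta\to0$ gives $\det\nabla^2\varphi(x_0)\ge d$.

Suppose now that $U-\varphi$ has a local minimum at $x_0$. We must show that $\det\nabla^2\varphi(x_0)\le d$, so we may assume $M=\nabla^2\varphi(x_0)-\delta I\succ0$. The same argument gives $D_k(z_k+w,z_k)\ge\frac12\langle Mw,w\rangle$ for $\|w\|\le\rho$. By convexity, $D_k(z_k+w,z_k)\ge a\|w\|$ for $\|w\|\ge\rho$, with $a>0$ independent of $k$. This outer region contributes $o(1)$ to (8). Thus $Z\le(2\pi)^{n/2}(\det M)^{-1/2}$, and the claim follows.

The Jörgens–Calabi–Pogorelov theorem, in the form of [5, Theorem 1.1], states that a convex viscosity solution of $\det\nabla^2U=d>0$ on all of $\mathbb R^n$ is a quadratic polynomial. (For $n=1$ this is elementary.) So $U(x)=\frac12\langle Qx,x\rangle$ with $Q\succ0$. When differentiable convex functions converge to a differentiable limit, their gradients converge locally uniformly. □

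### 3.3 A Markov chain of posterior samples

Let $X_0=y$, and draw $X_{j+1}$ from $P_{X_j}$. In the language of denoising, we find the datum whose estimate is $X_j$, and we sample its posterior. We first show that after $k$ steps the chain lives at the scale of $W_k$.

**Lemma 4** *For every $p\ge1$, $\ \sup_{k\ge1}\mathbb E\,(D(X_k,y)/k)^p<\infty$.*

Proof — By convexity, $D(x+w/2,x)\le D(x+w,x)/2$. With (4), this gives
$$\int e^{D(x',x)/2}P_x(dx')\le2^n.\tag{9}$$
By Jensen's inequality, $\int D(x',x)P_x(dx')\le2n$. Now
$$D(x',y)=D(x,y)+D(x',x)+\langle\nabla V(x)-\nabla V(y),x'-x\rangle,$$
and $P_x$ has mean $x$. So $D(X_j,y)$ is a nonnegative submartingale with $\mathbb ED(X_k,y)\le2nk$. Set
$$f(t)=\sup_{y,\;k\ge1}\mathbb P_y\Big(\max_{j\le k}D(X_j,y)>tk\Big).$$
Doob's inequality gives $f(t)\le2n/t$.

We improve this bound by the argument of Hoffmann-Jørgensen [13]. Let $\tau$ be the first time at which $D(X_\tau,y)>tk$. Suppose that $D(X_j,X_{j-1})\le tk$ for all $1\le j\le k$, and that $D(X_j,y)>L^2tk$ for some $j\le k$. Then $\tau\le j$. Lemma 2(ii) gives first $D(X_\tau,y)\le Ltk$, and then $D(X_j,X_\tau)>tk$. By the strong Markov property and (9),
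$$f(L^2t)\le f(t)^2+\sup_{k\ge1}k2^ne^{-tk/2}\le f(t)^2+2^ne^{-t/2}\qquad(t\ge2).$$
Thus $f(t)=O(t^{-p})$ implies $f(t)=O(t^{-2p})$. Starting from $p=1$, we find that $f$ decays faster than any power. □

Next we examine one step. Let $X\sim P_x$ and $G=\nabla V(X)-\nabla V(x)$. Integration by parts gives
$$\mathbb EG=0,\qquad\mathbb E[(X-x)G^T]=I,\qquad\mathbb E[GG^T]=\mathbb EH(X).\tag{10}$$
There are no boundary terms, because by (6) the density decays exponentially and $\nabla V$ grows polynomially. For the last identity, one uses increasing cutoff functions and $H\succeq0$.

Since $\mathrm{Cov}(X)=H(x)^{-1}$, the identities (10) give the Cramér–Rao inequality in the form
$$\mathbb EH(X)-H(x)=\mathrm{Cov}\big(G-H(x)(X-x)\big)\succeq0.\tag{11}$$
The Brascamp–Lieb inequality [3, Theorem 4.1] implies that a probability density $e^{-\phi}$, with $\phi$ of class $C^2$ and $\nabla^2\phi\succ0$, has covariance at most the expectation of $(\nabla^2\phi)^{-1}$. Here this reads
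$$\mathbb EH(X)^{-1}\succeq H(x)^{-1}.\tag{12}$$
These two inequalities are also used together in [7], for entropic optimal transport. In our setting they say that *the Hessian and its inverse both increase on average along the chain*.

### 3.4 End of the proof

Proof of Theorem 2 — Let $Y_k=\nabla V(X_k)-\nabla V(y)$, and put
$$\xi_k=T_k^{-1}(X_k-y),\qquad\eta_k=\nabla W_k(\xi_k)=T_k^TY_k/k.$$
Since $W_k(\xi_k)=D(X_k,y)/k$, Lemma 4 and (6) show that each moment of $\xi_k$ and $\eta_k$ is bounded uniformly in $k$. In particular, $X_k$ and $Y_k$ are square integrable.

Both $X_k-y$ and $Y_k$ are martingales starting at $0$. Orthogonality of their increments and (10)–(12) give
$$\mathbb E[(X_k-y)Y_k^T]=kI,$$
$$\mathrm{Cov}(X_k)=\sum_{j=0}^{k-1}\mathbb EH(X_j)^{-1}\succeq kH(y)^{-1},\qquad\mathrm{Cov}(Y_k)=\sum_{j=1}^{k}\mathbb EH(X_j)\succeq k\,\mathbb EH(X_1).$$
The first relation gives $\mathbb E[\xi_k\eta_k^T]=I$. In the following trace the matrices $T_k$ cancel, so the other two relations give
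$$\operatorname{tr}\big(\mathrm{Cov}(\xi_k)\mathrm{Cov}(\eta_k)\big)=\frac{\operatorname{tr}\big(\mathrm{Cov}(X_k)\mathrm{Cov}(Y_k)\big)}{k^2}\ge\operatorname{tr}\big(H(y)^{-1}\mathbb EH(X_1)\big).\tag{13}$$

Along the subsequence of Lemma 3, $\eta_k-Q\xi_k$ tends to $0$ in probability, hence in $L^2$ by the moment bounds. From $\mathbb E[\xi_k\eta_k^T]=I$ we deduce that $\mathrm{Cov}(\xi_k)\to Q^{-1}$, and then that $\mathrm{Cov}(\eta_k)\to Q$. The left-hand side of (13) therefore tends to $n$, so
$$\operatorname{tr}\Big(H(y)^{-1}\big(\mathbb EH(X_1)-H(y)\big)\Big)\le0.$$
By (11), this forces $\nabla V(X_1)-\nabla V(y)=H(y)(X_1-y)$ almost surely. Since $X_1$ has a positive density on $\mathbb R^n$, the map $\nabla V$ is affine. □

## 4. CONSEQUENCES FOR LSE AND MAP ESTIMATION

### 4.1 One regularizer for two problems

We now let the prior be an arbitrary probability measure $\mu$ on $\mathbb R^n$, and we allow the regularizer to be unrelated to it. A function $R:\mathbb R^n\to(-\infty,+\infty]$, not identically $+\infty$, is called *exact* for $(A,\sigma)$ if, for almost every $v$, the posterior expectation under $\mu$ exists and minimizes
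$$\frac{\|Au-v\|^2}{2\sigma^2}+R(u).$$
Plug-and-play methods reuse the regularizer of a denoiser in other problems. The next theorem says when exactness in two problems forces a Gaussian prior. Gaussian laws may be degenerate here.

**Theorem 3** *Consider two models $(A_1,\sigma_1)$ and $(A_2,\sigma_2)$, and let $M_i=A_i^TA_i/\sigma_i^2$. The following are equivalent.*

*(i) Every prior probability for which some $R$ is exact for both models is Gaussian.*

*(ii) $A_1$ and $A_2$ are injective, and $M_1-M_2$ is positive definite or negative definite.*

*In particular, (i) holds for denoising at any two distinct noise levels.*

Proof — Assume (ii), say with $M_1\succ M_2\succ0$. Put $\Sigma_i=M_i^{-1}$ and $\Delta=\Sigma_2-\Sigma_1\succ0$. Write $q_\Sigma(x)=\frac12\langle\Sigma^{-1}x,x\rangle$, and let $\square$ denote infimal convolution. Define
$$\Lambda_i(\theta)=\log\int e^{\langle\theta,u\rangle-\langle M_iu,u\rangle/2}\mu(du),$$
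$$\psi_i(z)=q_{\Sigma_i}(z)-\Lambda_i(M_iz)=-\log\int e^{-q_{\Sigma_i}(z-u)}\mu(du).$$
If $R$ is exact for both models, Lemma 1 with $F=R+q_{\Sigma_i}$ gives $R\,\square\,q_{\Sigma_i}=\psi_i+c_i$. Since $q_{\Sigma_1}\square\,q_\Delta=q_{\Sigma_2}$, we obtain
$$\psi_2=\psi_1\square\,q_\Delta+\text{const}.$$
On the other hand, Gaussian covariances add under convolution, so
$$\psi_2=-\log\big(e^{-\psi_1}*e^{-q_\Delta}\big)+\text{const}.$$

For $V=\psi_1+q_\Delta$, with $\Lambda$ as in Section 2, these two identities say that $V^*-\Lambda$ is constant on $\mathbb R^n$. As $\psi_1$ is continuous and nonnegative, $V-\langle\theta,\cdot\rangle$ has a minimizer for every $\theta$. This minimizer is a subgradient of $V^*$, so it equals $\nabla\Lambda(\theta)$. By Theorem 2, $\psi_1$ is quadratic. Hence $\mu*\mathcal N(0,\Sigma_1)$ is Gaussian, and characteristic functions show that $\mu$ is Gaussian.

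Assume now that (ii) fails. For $\xi\ne0$, consider the non-Gaussian prior
$$\mu(du)\propto e^{-\|u\|^2/2-|\langle\xi,u\rangle|}du.$$
Put $S_i=(I+M_i)^{-1}$ and $\tau_i=\langle S_i\xi,\xi\rangle$. Let $\ell_\tau(b)=-\log\mathbb Ee^{-|b+\sqrt\tau g|}$, with $g$ standard normal. This function is even, convex and Lipschitz. Up to additive constants,
$$\Lambda_i(\theta)=\tfrac12\langle S_i\theta,\theta\rangle-\ell_{\tau_i}(\langle\xi,S_i\theta\rangle).$$
Substituting $S_i\theta=u+w$ in the Legendre transform, and optimizing first over $w$ with $\langle\xi,w\rangle=a$, we find that the exact regularizer (3) is
$$R_i(u)=\tfrac12\|u\|^2+r_{\tau_i}(\langle\xi,u\rangle),\qquad r_\tau(b)=\sup_a\Big(\ell_\tau(b+a)-\frac{a^2}{2\tau}\Big).$$

If $M_1-M_2$ is not definite, neither is $S_1-S_2$. We can then choose $\xi$ with $\tau_1=\tau_2$, which gives $R_1=R_2$.

In the remaining case, up to exchanging the models, $M_1\succ M_2$ and $A_2$ has a nontrivial kernel. Choose $\xi$ in this kernel. In the second model, both the negative log-posterior and the energy built with $R_1$ split along $\xi^\perp\oplus\mathbb R\xi$. On $\xi^\perp$ they are the same quadratic function. On $\mathbb R\xi$ both are even and strictly convex. So $R_1$ is exact for the second model too. □

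In practice, the weight of the regularizer is tuned anew at each noise level. For priors with a density, this freedom changes nothing.

**Corollary 1** *Let $\mu$ be a probability measure with a density, and let $\sigma_1<\sigma_2$. If there are $R$ and $a_1,a_2>0$ such that $a_iR$ is exact for $(I,\sigma_i)$, $i=1,2$, then $\mu$ is Gaussian.*

Proof — By Theorem 3, it suffices to show that $a_1=a_2$. Let $R_i=\Lambda_i^*-\|\cdot\|^2/(2\sigma_i^2)$. Both functions are smooth on the same set $K$, and Lemma 1 gives
$$R_1=(a_1/a_2)R_2+\text{const}\quad\text{on }K.\tag{14}$$
Write $\mathrm{Var}(\nu)=\operatorname{tr}\mathrm{Cov}(\nu)$. For $x\in K$, the Gibbs variational principle gives
$$R_i(x)=\min\Big\{\mathrm{KL}(\nu|\mu)+\frac{\mathrm{Var}(\nu)}{2\sigma_i^2}\ :\ \nu\text{ has mean }x\Big\},$$
and the minimum is attained by the posterior with mean $x$. Let $\nu_v$ be the posterior at level $\sigma_2$, and $x(v)$ its mean. Then
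$$0\le R_1(x(v))-R_2(x(v))\le\mathrm{Var}(\nu_v)/(2\sigma_1^2).\tag{15}$$

The point $x(v)$ minimizes $\|\cdot-v\|^2/(2\sigma_2^2)+R_2$, and $R_2\ge0$, so $x(v)$ grows at most linearly. Also $\mathrm{Var}(\nu_v)=\sigma_2^2\operatorname{div}x(v)$. By the divergence theorem, its averages over large balls centered at $0$ are bounded. Hence $\mathrm{Var}(\nu_{v_k})$ is bounded along some sequence with $\|v_k\|\to\infty$.

If $a_1\ne a_2$, then (14) and (15) show that $R_2(x(v_k))$ is bounded. So $\mathrm{KL}(\nu_{v_k}|\mu)$ is bounded, and the measures $\nu_{v_k}$ are tight. Their variances are bounded, hence so are their means $x(v_k)$. As $v\mapsto x(v)$ is a homeomorphism onto $K$, every cluster point of $x(v_k)$ lies outside $K$. By (2) and lower semicontinuity, $R_2(x(v_k))\to\infty$, a contradiction. □

### 4.2 Approximate agreement

We return to (1) with $A=I$. Let $J$ be convex and lower semicontinuous, so that the MAP estimate $\hat u_{MAP}$ is unique. For a datum $v$ with posterior covariance $\Gamma$, define
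$$\mathrm{gap}_\rho=\sup\Big\{\big\|\Gamma^{-1/2}\big(\hat u_{LSE}(v')-\hat u_{MAP}(v')\big)\big\|\ :\ \|\Gamma^{1/2}(v'-v)\|\le\rho\sigma^2\Big\}.$$
Let $\mathrm{dist}$ be the $L^1$ distance from $p(\cdot|v)$ to the Gaussian density with the same mean and covariance.

**Theorem 4** *Fix $n$. For every $\delta>0$ there is $\varepsilon>0$ such that $\mathrm{gap}_{1/\varepsilon}\le\varepsilon$ implies $\mathrm{dist}\le\delta$. Conversely, for every $\varepsilon>0$ there is $\delta>0$ such that $\mathrm{dist}\le\delta$ implies $\mathrm{gap}_{1/\varepsilon}\le\varepsilon$. Both statements are uniform in $\sigma$, $v$ and the convex lower semicontinuous regularizer $J$.*

Proof — An affine change of variables gives the posterior mean $0$ and covariance $I$. Then $\mathrm{gap}_\rho$ is the largest distance between the mean and the mode of its tilts $p_\theta$ with $\|\theta\|\le\rho$.

Consider any sequence $e^{-V_j}$ of such normalized posteriors. They are uniformly bounded and have uniformly exponential tails [19]. By [8, Proposition 2], a subsequence converges in $L^1$ and almost everywhere to a log-concave density $e^{-V}$, again with mean $0$ and covariance $I$. Taking $V$ lower semicontinuous, $V_j$ epi-converges to $V$ [23, Theorem 7.17]. The family generated by $V$ is regular, because an integrable log-concave function decays exponentially.

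Let $\theta_j\to\theta\in\Theta$, and let $x_0$ be interior to the domain of $V$. On a large sphere around $x_0$, the function $V-\langle\theta,\cdot\rangle$ exceeds its value at $x_0$ by at least $2$. By epi-convergence, for large $j$ the functions $V_j-\langle\theta_j,\cdot\rangle$ have the same property with $1$ in place of $2$, and they are uniformly bounded below inside the sphere. By convexity, they share a lower bound $a\|x\|-b$ with $a>0$. Hence the means of the tilted densities converge to the mean of $p_\theta$. Their modes are bounded, and each cluster point is a mode of $p_\theta$ [23, Theorem 7.33].

If $\mathrm{gap}_j\le1/j$ for the $j$-th posterior, then the mean of each $p_\theta$ is a mode. Theorem 2 shows that the limit is the standard Gaussian, so $\mathrm{dist}\to0$. Conversely, if $\mathrm{dist}\to0$, the limit is the standard Gaussian, and both the mean and the mode of the $\theta_j$-tilt tend to $\theta$. Both statements follow by contradiction. □

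This argument gives no explicit modulus, and no uniformity in $n$.

### 4.3 Agreement on part of the data

For the usual regularizers, including TV, the two estimates differ almost surely. As in the no-staircasing theorem of [17], the reason is analyticity.

**Corollary 2** *Let $A=I$, and let $J$ be either convex and real-analytic on $\mathbb R^n$, or semi-algebraic. Unless $J$ is almost everywhere equal to a polynomial of degree at most two, the data $v$ for which $\hat u_{LSE}(v)$ is a MAP estimate form a Lebesgue null set.*

Proof — Suppose that this set has positive measure. In the first case, both estimates are analytic in $v$. They then agree everywhere, and Theorem 1 applies.

In the second case, $V^*$ is semi-algebraic. So it is analytic and algebraic on some ball in which $\nabla V^*=\nabla\Lambda$ on a set of positive measure. By analyticity, $P(\theta,\Lambda(\theta))=0$ on $\mathbb R^n$ for some nonzero polynomial $P$. Choose $\theta_0$ with $P(\theta_0,\cdot)\not\equiv0$.

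For each direction $e$, the function $g(t)=\Lambda(\theta_0+te)$ is algebraic, and $e^g$ extends to an entire function. At a zero of $e^g$ of least modulus, $g$ would have a logarithmic singularity, which an algebraic function cannot have. So $g$ is entire and algebraic, hence a polynomial. By Marcinkiewicz's theorem [20], a polynomial cumulant generating function has degree at most two. All one-dimensional marginals of $p_{\theta_0}$ are thus Gaussian, and so is $p_{\theta_0}$. □

For regularizers that are only smooth, the situation is different. Our last result shows that Theorem 1 is a global statement.

**Theorem 5** *Let $A=I$. For all $n$, $\sigma>0$ and $\rho>0$, there is a $C^\infty$, strongly convex, non-quadratic regularizer such that $\hat u_{LSE}(v)=\hat u_{MAP}(v)$ whenever $\|v\|\le\rho$.*

Proof — By scaling, take $\sigma=1$, and write $B_r=B(0,r)$. Let $\mathcal X$ be the set of continuous functions $w$ that vanish outside $B_{3\rho}$ and satisfy $\|w\|_\infty\le1$. For $J=\frac12\|x\|^2+w$ we have $V=\|x\|^2+w$, and we denote the corresponding $\Lambda$ by $\Lambda_w$.

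Choose a smooth function $0\le\chi\le1$, equal to $1$ on $B_\rho$ and supported in $B_{2\rho}$. Choose also a smooth nonzero $\zeta\in\mathcal X$ that vanishes on $B_{2\rho}$. Define
$$\Phi(w)=\chi\,(\Lambda_w^*-\Lambda_0^*)+\varepsilon\zeta.$$
Since $|\Lambda_w-\Lambda_0|\le1$, the supremum defining $\Lambda_w^*(x)$, for $x\in B_{2\rho}$, is attained in a fixed bounded set of parameters $\theta$. For these parameters and all $w\in\mathcal X$, the tilted density gives mass at most $1-\kappa$ to $B_{3\rho}$, for some $\kappa>0$. Differentiating along the segment from $w$ to $w'$ gives
$$|\Lambda_w(\theta)-\Lambda_{w'}(\theta)|\le(1-\kappa)\|w-w'\|_\infty.$$
For $0<\varepsilon\le\kappa$, the map $\Phi$ is therefore a contraction of $\mathcal X$. Its fixed point $w$ is smooth, nonzero and compactly supported, with $\|w\|_\infty\le\varepsilon/\kappa$.

As $\varepsilon\to0$, $\Lambda_w\to\Lambda_0$ locally uniformly with all derivatives. Hence $w=\Phi(w)\to0$ in $C^2$, and $J$ is strongly convex for small $\varepsilon$. Also $\nabla\Lambda_w(v)\to v/2$, so $x=\nabla\Lambda_w(v)$ lies in $B_\rho$ for all $\|v\|\le\rho$ when $\varepsilon$ is small. On $B_\rho$, the fixed point equation says that $V-\Lambda_w^*$ is constant. Thus $\nabla V(x)=v$, and the posterior expectation $x$ is the MAP estimate. □

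## REFERENCES

[1] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

[2] L. P. Barnes, A. Dytso, J. Liu, H. V. Poor, "Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise", arXiv:2401.16701, 2024.

[3] H. J. Brascamp, E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *J. Functional Analysis* 22, pp. 366–389, 1976.

[4] M. Burger, F. Lucka, "Maximum a posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators", *Inverse Problems* 30, 114004, 2014.

[5] L. Caffarelli, Y. Y. Li, "An extension to a theorem of Jörgens, Calabi, and Pogorelov", *Comm. Pure Appl. Math.* 56, pp. 549–583, 2003.

[6] L. Caffarelli, Y. Y. Li, "A Liouville theorem for solutions of the Monge–Ampère equation with periodic data", *Ann. Inst. H. Poincaré Anal. Non Linéaire* 21, pp. 97–120, 2004.

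[7] S. Chewi, A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities", *Comptes Rendus Math.* 361, pp. 1471–1482, 2023.

[8] M. Cule, R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density", *Electronic J. Statistics* 4, pp. 254–270, 2010.

[9] J. Darbon, G. P. Langlois, "On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations", *J. Math. Imaging and Vision* 63, pp. 821–854, 2021.

[10] P. Diaconis, D. Ylvisaker, "Conjugate priors for exponential families", *Annals of Statistics* 7, pp. 269–281, 1979.

[11] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?", *IEEE Trans. Signal Processing* 59(5), pp. 2405–2410, 2011.

[12] C. E. Gutiérrez, *The Monge–Ampère Equation*, Birkhäuser, 2001.

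[13] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables", *Studia Math.* 52, pp. 159–186, 1974.

[14] G. Letac, L. Mattner, M. Piccioni, "The median of an exponential family and the normal law", *Statistics and Probability Letters* 133, pp. 38–41, 2018.

[15] W. Liang, C. Wen, J. Lu, "The prior-force family of implicit denoiser priors and its decisions in linear inverse problems", arXiv:2611.00183, 2026.

[16] K. Liu, "Can one regularizer reproduce posterior means at two noise levels?", arXiv:2609.13926, 2026.

[17] C. Louchet, L. Moisan, "Total variation denoising using posterior expectation", *Proceedings of EUSIPCO*, 2008.

[18] C. Louchet, L. Moisan, "Posterior expectation of the total variation model: properties and experiments", *SIAM J. Imaging Sciences* 6(4), pp. 2640–2684, 2013.

[19] L. Lovász, S. Vempala, "The geometry of logconcave functions and sampling algorithms", *Random Structures and Algorithms* 30, pp. 307–358, 2007.

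[20] J. Marcinkiewicz, "Sur une propriété de la loi de Gauss", *Math. Zeitschrift* 44, pp. 612–618, 1939.

[21] M. Okudo, K. Yano, "Matching prior pairs connecting maximum a posteriori estimation and posterior expectation", *Bayesian Analysis* 21(2), pp. 699–723, 2026.

[22] M. Pereyra, "Revisiting maximum-a-posteriori estimation in log-concave models", *SIAM J. Imaging Sciences* 12, pp. 650–670, 2019.

[23] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
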